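# Estimated Importance Weights as Good as the True Ones, by One Pass of Iterated Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Density ratios are often estimated in order to serve as importance weights, and existing guarantees for this use inherit the nonparametric error of the estimate. We show that this cost is avoidable. Iterated regularization with one fresh observation per iteration yields weights whose error splits into centred sub-Gaussian noise and a pure approximation error. If the ratio lies in the reproducing kernel Hilbert space of any bounded kernel, weighted means converge uniformly over every bounded function class at the rate known for the true weights, up to a logarithm in the confidence term. No source or capacity condition is needed, and no parameter depends on smoothness. For rougher ratios, the rates are minimax optimal up to logarithms. In contrast, iterated least-squares importance fitting on the full sample can be polynomially slower for every choice of its parameters.

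## 1 Introduction

Let $P$ (target) and $Q$ (source) be distributions with density ratio $\beta=\mathrm dP/\mathrm dQ$. In domain adaptation under covariate shift, one observes $m$ unlabelled inputs $x_j$ from $P$ and $n$ labelled examples $z_i'=(x_i',y_i')$ from $Q$. The target expectation $P\phi$ of a loss $\phi$ is replaced by
$$\frac1n\sum_{i=1}^n w_i\,\phi(z_i').\tag{1}$$
With the true weights $w_i=\beta(x_i')$, this is an unbiased average, to which statistical learning theory applies (Shimodaira, 2000; Cortes et al., 2010). In practice the weights come from a model $g(f)$, with $f$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$.

**Example 1.** Kernel unconstrained least-squares importance fitting (KuLSIF; Kanamori et al., 2009) uses $g(f)=f$. The logistic and exponential losses use $g(f)=e^f$ and $g(f)=e^{2f}$. The square loss uses a rational function with a pole at $f=1$.

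Gruber et al. (2024) fit these models by iterated Tikhonov regularization and use the results to weight ensembles of domain adaptation models. For KuLSIF, their iteration starts at $f^{\lambda,0}=0$ and reads
$$f^{\lambda,t+1}=\operatorname*{arg\,min}_{f\in\mathcal H}\ \frac1{2n}\sum_{i=1}^n f(x_i')^2-\frac1m\sum_{j=1}^m f(x_j)+\frac\lambda2\|f-f^{\lambda,t}\|^2 .\tag{2}$$
Their theory concerns the error of the ratio itself, and it leaves a data-driven choice of $\lambda$ and $t$ open. The application raises a further question: *how much is lost in Eq. (1) by not knowing $\beta$?*

The usual answer is the $L^2$ error of the estimated ratio. With $N=\min\{m,n\}$, the bounds available under polynomial source and capacity conditions are all slower than $N^{-1/2}$. They degrade to $N^{-1/4}$ when only $\beta\in\mathcal H$ is known.

We show that almost nothing needs to be lost. Let $\beta\in\mathcal H$ and $\beta\le W$. We construct a weighted mean $\widehat P$ such that, for every class $\Phi$ of functions bounded by one, with probability at least $1-6\delta$,
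$$\sup_{\phi\in\Phi}|\widehat P\phi-P\phi|\ \lesssim\ W\,\mathfrak G_N(\Phi)+(W+\|\beta\|)\sqrt{\frac{\log(2N/\delta)}{N}},$$
provided the last term is at most one. Here $\mathfrak G_N$ is the Gaussian complexity. The weights depend on neither the labels nor $\Phi$, and $\Phi$ need not be related to the kernel.

The contributions are as follows.

- We prove that the error of the weights is a sub-Gaussian vector plus an approximation error (Theorem 1).
- We deduce a localized uniform bound for arbitrary classes (Theorem 2). It covers all models in Example 1 (Proposition 1) and gives fast rates for weighted risk minimization and ensembling (Corollary 1).
- We show that no estimator can improve the approximation term by more than logarithms (Theorem 3).
- We show that Eq. (2) misses the optimal rate even when an oracle chooses $\lambda$ and $t$ (Theorem 4).

## 2 Related Work

Learning with known weights is analysed by Cortes et al. (2010), Ma et al. (2023) and Dinu et al. (2023). Error bounds for kernel estimates of $\beta$ are given by Zellinger et al. (2023) and Gruber et al. (2024).

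Guarantees for estimated weights typically pass through a norm of $\widehat\beta-\beta$ (Gizewski et al., 2022; Xu et al., 2025; Liu et al., 2026). Doubly robust objectives replace this norm by its product with the error of a pilot regression (Lee & Ma, 2025). Closest to our setting, Adil & Błasiok (2025) estimate $P\phi$ for one arbitrary bounded $\phi$ when $\log\beta\in\mathcal H$, using $O(\epsilon^{-8})$ samples for accuracy $\epsilon$. We obtain the optimal $O(\epsilon^{-2})$, with a different dependence on the remaining problem parameters.

Parametric rates are known in other situations. Kernel mean matching and related balancing methods achieve them when the regression function of $\phi$ is regular (Huang et al., 2006; Yu & Szepesvári, 2012; Hirshberg & Wager, 2021). Higher-order influence functions achieve them for a single mean under Hölder conditions and bounds on the design density (Liu et al., 2017). Multiaccuracy uses a model for the ratio, but fits a predictor to the labels of the quantity being estimated (Kim et al., 2022). We know of no earlier estimated weights that, under a nonparametric model for $\beta$, match the true weights over arbitrary function classes.

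Several ingredients are borrowed. One-pass kernel regression with large steps is studied by Dieuleveut & Bach (2016), and online ratio estimation by Zhang et al. (2023). Our two deterministic inequalities are variants of those of Cesa-Bianchi et al. (1996) and Hassibi et al. (1996). Removing bias by using observations in increasing order appears in Kong & Valiant (2018).

Our stopping argument resembles the self-balancing walk (Alweiss et al., 2021) and kernel thinning (Dwivedi & Mackey, 2024). There the algorithm draws signs with probabilities it controls, whereas here the probabilities depend on the unknown $\beta$.

Theorem 4 exploits the own-observation bias described by Newey & Robins (2018). The lower bound in Theorem 3 uses moment matching (Lepski et al., 1999; Wu & Yang, 2016), applied to unknown designs by Zeng et al. (2024) and Aronow & Lopatto (2026).

## 3 Notation

**Covariate shift.** $P$ and $Q$ are distributions on $\mathcal X\times\mathcal Y$ with the same conditional law of $y$ given $x$, so $\beta$ depends only on $x$. The two samples are independent and i.i.d., and $N=\min\{m,n\}\ge2$. We write $\|\cdot\|_2$ for the norm of $L^2(Q)$ and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes absolute constants.

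Function classes are assumed to have a countable subset that is dense under pointwise convergence. The Gaussian complexity is
$$\mathfrak G_N(\Phi)=\frac1N\,\mathbb E\sup_{\phi\in\Phi}\Big|\sum_{i=1}^N\zeta_i\,\phi(z_i')\Big|,$$
with independent standard normal $\zeta_i$ and $z_i'\sim Q$.

**Learning in RKHS.** $\mathcal H$ is a separable RKHS with measurable kernel $k$ and norm $\|\cdot\|$. Let $L$ be the integral operator of $k$ under the input marginal of $Q$. The approximation error of $\beta$ is
$$\mathcal A(\lambda)=\min_{f\in\mathcal H}\big\{\|\beta-f\|_2^2+\lambda\|f\|^2\big\}=\lambda\big\langle\beta,(L+\lambda)^{-1}\beta\big\rangle_{L^2(Q)} .$$

## 4 One-Pass Iterated Regularization

We keep the idea of Eq. (2), but give each iteration a single observation that is never used again. Fix a bound $W$ on $\beta$ and a step size $\gamma\in(0,\frac12]$, and set $f_0=0$. In round $i=1,\dots,N$, toss an independent coin $s_i\in\{0,1\}$ with $\mathbb P(s_i=1)=W/(W+1)$.

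- If $s_i=1$, let $Z_i=(X_i,Y_i)$ be the next unused source example. Give it the weight $w_i=f_{i-1}(X_i)$ and set $f_i=f_{i-1}-\gamma\, w_i\,k(X_i,\cdot)$.
- If $s_i=0$, let $Z_i=(X_i,Y_i)$ be the next unused target example, whose label is unobserved. Set $w_i=0$ and $f_i=f_{i-1}+\gamma\, W k(X_i,\cdot)$.

The weighted mean is
$$\widehat P\phi=\frac1{N_0}\sum_{i:\,s_i=1}w_i\,\phi(Z_i),\qquad N_0=\frac{NW}{W+1}.\tag{3}$$
The *clipped weights* are obtained by projecting each $w_i$ onto $[0,2W]$ after the pass.

### 4.1 Algorithmic Realization

The pass needs $O(N^2)$ kernel evaluations and stores $O(N)$ coefficients. It is stochastic gradient descent on the KuLSIF loss, with $\ell_i(a)=a^2/2$ at source points and $\ell_i(a)=-Wa$ at target points.

If $k(x,x)=1$ for all $x$, it is also exactly iterated Tikhonov regularization. With $\lambda=1/\gamma-1$, the function $\tilde f_i=f_i/(1-\gamma)$ minimizes $\ell_i(f(X_i))+\frac\lambda2\|f-\tilde f_{i-1}\|^2$, and $w_i=\tilde f_i(X_i)$ at source points.

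## 5 Learning Theoretic Analysis

The following is our only standing assumption.

**Assumption 1 (boundedness).** For all $x$, we have $k(x,x)\le1$ and $\beta(x)\le W$.

It implies $W\ge1$, and hence $N/2\le N_0\le N$. Write $\mathbf Z=(Z_1,\dots,Z_N)$.

**Theorem 1 (error of the weights).** Let $\delta\in(0,1)$, and let
$$0<\gamma\le\frac1{9\log(2N/\delta)},\qquad \varepsilon=3W\sqrt{\gamma\log(2N/\delta)} .$$
There are random vectors $G,D\in\mathbb R^N$ and an event $\mathcal E$ with $\mathbb P(\mathcal E\mid\mathbf Z)\ge1-\delta$ such that:

1. On $\mathcal E$, we have $s_i\big(w_i-\beta(X_i)\big)=G_i-D_i$ and $|G_i|\le\varepsilon$ for all $i$.
2. For all $a\in\mathbb R^N$, $\ \mathbb E[\exp\langle a,G\rangle\mid\mathbf Z]\le\exp(4W^2|a|^2)$.
3. For all $f\in\mathcal H$, $\ |D|^2\le2\sum_i s_i(\beta-f)^2(X_i)+2\|f\|^2/\gamma$.

If $\beta\ge\varepsilon$ everywhere, the same holds for the clipped weights.

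The individual weights need not be accurate. What matters is that $G$ averages out in every direction, as independent noise would. If $\beta\in\mathcal H$ and $\gamma$ is maximal, the squares of all $N$ remaining errors $D_i$ sum to only $O(\|\beta\|^2\log(2N/\delta))$.

**Theorem 2 (uniform convergence).** Let $\delta,\gamma,\varepsilon$ be as in Theorem 1, and put
$$\Delta^2=\mathcal A\Big(\frac1{\gamma N}\Big)+\frac{W^2\log(2/\delta)}N .$$
Let $\Phi$ be any class of functions $\mathcal X\times\mathcal Y\to[-1,1]$ with $\sup_{\phi\in\Phi}\|\phi\|_2\le\sigma$. With probability at least $1-6\delta$,
$$\sup_{\phi\in\Phi}|\widehat P\phi-P\phi|\le C\big(W\,\mathfrak G_N(\Phi)+\sigma\Delta+\Delta^2\big).\tag{4}$$
If $\beta\ge\varepsilon$ everywhere, the same holds for the clipped weights.

**Remark 1.** For the true weights, the standard bound in terms of $W$, $\sigma$ and $\mathfrak G_N$ is Eq. (4) with $\mathcal A=0$. Estimating the ratio therefore adds an approximation error at a regularization level of about $1/N$, and no effective dimension appears. If $\beta\in\mathcal H$, the maximal step size gives
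$$\Delta^2\le\frac{(9\|\beta\|^2+W^2)\log(2N/\delta)}N .$$

**Remark 2.** The step size does not depend on the regularity of $\beta$. Under a source condition $\beta=L^bv$, we have $\mathcal A(\lambda)\le\|v\|_2^2\,\lambda^{\min\{2b,1\}}$, so a single run adapts to every $b>0$. Membership in $\mathcal H$ corresponds to $b=\frac12$. For KuLSIF, the regularity index of Gruber et al. (2024) is $r=b-\frac12$.

The nonlinear models of Example 1 reduce to the case $\beta\in\mathcal H$ by a change of kernel.

**Proposition 1 (nonlinear links).** Let $\Lambda(a)=\sum_{j\ge0}a^j/((j+1)(j+2))$, and let $f\in\mathcal H$.

(a) The kernel $\Lambda\circ k$ is at most one on the diagonal. If $g(a)=\sum_j g_ja^j$, the norm of $g(f)$ in its RKHS is at most $\sum_j(j+2)|g_j|\,\|f\|^j$, whenever this sum is finite. For $e^f$ the bound is $(2+\|f\|)e^{\|f\|}$.

(b) Let $\mathcal X$ be compact and $k$ continuous. There is a kernel $k^\star$, depending only on $k$ and at most one on the diagonal, whose RKHS contains $g(f)$ whenever $g$ is real analytic near $f(\mathcal X)$.

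For a single function the logarithm can be removed, and the resulting rate is essentially optimal.

**Theorem 3 (optimal rates).**

(a) With $\gamma=\frac12$, every $\phi$ with $|\phi|\le1$ satisfies
$$\mathbb E(\widehat P\phi-P\phi)^2\le C\big(W^2/N+\mathcal A(1/N)\big).$$
If $\beta=L^bv$, the root mean squared error is therefore at most $C(W+\|v\|_2)N^{-\min\{b,1/2\}}$.

(b) Let $b\in(0,\frac12)$ and $m=n=N$. Take $\mathcal X=\mathbb N$, $\mathcal Y=\{-1,1\}$, $\phi(x,y)=y$ and $k(x,x')=\frac12(1+\mathbf 1\{x=x'\})$. For large $N$, every estimator $\widehat\theta$ satisfies
$$\sup\ \mathbb E(\widehat\theta-P\phi)^2\ge\frac{N^{-2b}}{C\log^4N},$$
where the supremum is over all problems with $\frac12\le\beta\le\frac32$ and $\beta=L^bv$, $\|v\|_2\le3$.

Reusing the whole sample in every iteration does not give these rates.

**Theorem 4 (batch iteration is suboptimal).** Let $b\in(0,1)$. For each $m=n$ there are a finite input space, a kernel, an indicator function $\phi$, and distributions satisfying Assumption 1 with $W=\frac32$ and $\beta=L^bv$, $\|v\|_2\le6$, such that the following holds. With probability tending to one, the iterates in Eq. (2) satisfy
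$$\inf_{\lambda>0,\ t\ge1}\Big|\frac1n\sum_{i=1}^nf^{\lambda,t}(x_i')\,\phi(x_i')-P\phi\Big|\ge\frac14\,n^{-b/(1+b)} .$$

For $\beta\in\mathcal H$ this is $n^{-1/3}$, compared with $n^{-1/2}$ for one pass.

## 6 Importance Weighted Learning and Ensembling

Let $\mathcal F$ be a class of predictors with losses $\ell_h(x,y)=\ell(y,h(x))\in[0,1]$. Let $h^\ast$ minimize the target risk $\mathcal R(h)=P\ell_h$ over $\mathcal F$, and let $\widehat h$ minimize $\widehat P\ell_h$ over $\mathcal F$. The class may be misspecified.

**Corollary 1.** In the setting of Theorem 2, each of the following holds with probability at least $1-6\delta$.

(a) $\mathcal R(\widehat h)-\mathcal R(h^\ast)\le C\big(W\,\mathfrak G_N(\{\ell_h:h\in\mathcal F\})+\Delta\big)$.

(b) Suppose that $\beta\ge\varepsilon$ and the weights are clipped. Let $\mathcal F$ be convex, and let $\ell(y,\cdot)$ be convex and 1-Lipschitz. Assume that $\|h-h^\ast\|_2^2\le\kappa\,(\mathcal R(h)-\mathcal R(h^\ast))$ on $\mathcal F$ for some $\kappa\ge1$. Put $\mathcal F_r=\{h-h^\ast:h\in\mathcal F,\ \|h-h^\ast\|_2\le r\}$, and let $r_N>0$ satisfy $\mathfrak G_N(\mathcal F_{r_N})\le r_N^2$. Then
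$$\mathcal R(\widehat h)-\mathcal R(h^\ast)\le C\kappa\,(W^2r_N^2+\Delta^2).$$

**Example 2 (ensembling).** Consider $l$ models trained on separate data, to be combined as in Dinu et al. (2023). Let $\mathcal F$ consist of their linear combinations with values in $[-1,1]$. Let $|y|\le1$ and $\ell(y,a)=(y-a)^2/4$.

Suppose that $\beta\in\mathcal H$ and $\beta\ge\beta_0>0$. Both hold in the logistic and exponential models after the change of kernel in Proposition 1. Choose $\gamma$ so that $\varepsilon=\beta_0$. Then $\kappa=4/\beta_0$ and $r_N^2=l/N$ are admissible, and
$$\mathcal R(\widehat h)-\mathcal R(h^\ast)\le C_{W,\beta_0}\,\frac{l+\|\beta\|^2\log(2N/\delta)}N .$$
The term $l/N$ is the optimal rate of linear aggregation from *labelled target data* (Tsybakov, 2003). Computing $\widehat h$ is a convex problem because the weights are nonnegative.

## 7 Conclusion and Future Work

Accurate importance weighting does not require an accurate estimate of the density ratio. One pass of iterated regularization turns the estimation error into noise that averages out over every function class. Only an approximation error remains, and no parameter has to be adapted to smoothness.

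The method needs an upper bound on $\beta$, and our guarantee for nonnegative weights also needs a lower bound. The norms in Proposition 1 can be large. We do not know whether the factor $\log N$ entering Theorem 2 through $\gamma$ can be removed. Finite-sample performance remains to be tested empirically.

## A Proof of Theorem 1

Write $\beta_i=\beta(X_i)$ and $k_i=k(X_i,\cdot)$. The pairs $(s_i,Z_i)$ are i.i.d., and $Z_i$ has law $(WQ+P)/(W+1)\le2Q$. By Bayes' rule, the $s_i$ are independent given $\mathbf Z$, with
$$\pi_i:=\mathbb P(s_i=1\mid\mathbf Z)=\frac W{W+\beta_i}\in[\tfrac12,1].$$
We condition on $\mathbf Z$ throughout this proof. Steps 1–3 use only $\gamma\le\frac12$.

**Step 1: splitting the iteration.** Starting from $u_0=v_0=0$, define
$$D_i=s_i\big(\beta_i-u_{i-1}(X_i)\big),\qquad u_i=u_{i-1}+\gamma D_ik_i,$$
$$p_i=v_{i-1}(X_i),\qquad v_i=v_{i-1}+\gamma\big[W(1-s_i)-s_i(\beta_i+p_i)\big]k_i .$$
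The sum $u_i+v_i$ obeys the recursion for $f_i$. Hence $f_i=u_i+v_i$, and
$$s_i(w_i-\beta_i)=s_ip_i-D_i .\tag{5}$$

**Step 2: the approximation part.** Fix $f\in\mathcal H$ and put $q_i=s_i(\beta_i-f(X_i))$. If $s_i=1$, then $(u_{i-1}-f)(X_i)=q_i-D_i$. If $s_i=0$, then $D_i=0$. In both cases,
$$\|u_i-f\|^2-\|u_{i-1}-f\|^2\le2\gamma D_i(q_i-D_i)+\gamma^2D_i^2\le\gamma\big(q_i^2-(1-\gamma)D_i^2\big).$$
Summing gives $(1-\gamma)|D|^2\le|q|^2+\|f\|^2/\gamma$, which proves claim 3.

**Step 3: the noise part.** Define
$$\xi_i=(\pi_i-s_i)(W+\beta_i+p_i).$$
These are martingale differences, because $p_i$ depends only on $s_1,\dots,s_{i-1}$. Using $\pi_i(W+\beta_i)=W$, we can rewrite the recursion for $v_i$ as
$$v_i=v_{i-1}+\gamma(\xi_i-\pi_ip_i)k_i,\qquad p_i=\langle v_{i-1},k_i\rangle .\tag{6}$$
The coefficients in Eq. (6) do not involve the coins. We may therefore treat it as a fixed linear system with an arbitrary input $\xi\in\mathbb R^N$.

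Put $\eta_i=\xi_i-\pi_ip_i$. Since $\gamma\le1/\pi_i$,
$$\|v_i\|^2-\|v_{i-1}\|^2\le2\gamma\eta_ip_i+\gamma^2\eta_i^2\le\frac\gamma{\pi_i}\big(2\eta_i\pi_ip_i+\eta_i^2\big)=\frac\gamma{\pi_i}\big(\xi_i^2-(\pi_ip_i)^2\big).$$
Summing and using $1\le1/\pi_i\le2$, we obtain, for every input and every $j$,
$$\frac{\|v_j\|^2}\gamma+\sum_{i\le j}(\pi_ip_i)^2\le2\sum_{i\le j}\xi_i^2 .$$
Consequently there are numbers $c_{ji}$ and a matrix $T$, depending only on $\mathbf Z$, such that
$$p_j=\sum_{i<j}c_{ji}\xi_i,\qquad\sum_{i<j}c_{ji}^2\le2\gamma,\qquad(\pi_ip_i)_{i\le N}=T\xi,\qquad\|T\|_{\rm op}\le\sqrt2 .\tag{7}$$

**Step 4: stopping.** Let $\chi_i$ be the indicator that $|p_l|\le\varepsilon$ for all $l\le i$, and set $\mathcal E=\{\chi_N=1\}$. The variable $\chi_i$ depends only on $s_1,\dots,s_{i-1}$.

Put $\bar\xi_i=\chi_i\xi_i$. Given the past, $\bar\xi_i$ is centred and lies in an interval of length at most $3W$, because $\varepsilon\le W$.

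If $j$ is the first index with $|p_j|>\varepsilon$, then $p_j=\sum_{i<j}c_{ji}\bar\xi_i$. By the Azuma–Hoeffding inequality,
$$\mathbb P\Big(\Big|\sum_{i<j}c_{ji}\bar\xi_i\Big|>\varepsilon\Big)\le2\exp\Big(-\frac{2\varepsilon^2}{9W^2\cdot2\gamma}\Big)=\frac\delta N .$$
A union bound gives $\mathbb P(\mathcal E)\ge1-\delta$.

**Step 5: sub-Gaussianity.** Define
$$G=T\bar\xi+\big(\chi_i(s_i-\pi_i)p_i\big)_{i\le N}.$$
On $\mathcal E$ we have $G_i=s_ip_i$, so Eq. (5) gives claim 1. For $a\in\mathbb R^N$ and $a'=T^\top a$,
$$\langle a,G\rangle=\sum_i\chi_i(\pi_i-s_i)\big[a_i'(W+\beta_i+p_i)-a_ip_i\big].$$
Given the past, the $i$th term is centred and lies in an interval of length at most $W(3|a_i'|+|a_i|)$. The squares of these lengths sum to at most $(3\sqrt2+1)^2W^2|a|^2\le32W^2|a|^2$. Applying Hoeffding's lemma to one term at a time gives claim 2.

**Step 6: clipping.** Suppose $\beta\ge\varepsilon$. On $\mathcal E$, a source weight satisfies $w_i+D_i=\beta_i+G_i\in[0,2W]$. Projecting $w_i$ onto this interval cannot increase its distance to $\beta_i+G_i$. The clipped weights thus satisfy claim 1 with a vector whose entries are no larger in absolute value than those of $D$. ∎

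## B Proofs of Theorem 2 and Corollary 1

Put $\tau=\log(2/\delta)$. We use symmetrization, contraction, and the domination of Rademacher averages by Gaussian averages (Ledoux & Talagrand, 1991). We also use three published inequalities, each valid with probability at least $1-\delta$.

**(I) Talagrand's inequality** (Boucheron et al., 2013, Theorem 12.5). For i.i.d. $V_i$, let $S=\sup_\psi|\sum_{i\le N}(\psi(V_i)-\mathbb E\psi(V_i))|$, where $|\psi|\le M$ and $\mathbb E\psi(V_i)^2\le\nu$ throughout the class. Then
$$S\le C(\mathbb ES+\sqrt{N\nu\tau}+M\tau).$$

**(II) Self-bounding functions** (ibid., Theorem 6.12). Let $\Gamma\ge0$ be a function of independent variables, and let $\Gamma_i$ not depend on the $i$th one. If $0\le\Gamma-\Gamma_i\le1$ and $\sum_i(\Gamma-\Gamma_i)\le\Gamma$, then $\Gamma\le C(\mathbb E\Gamma+\tau)$.

**(III) Sub-Gaussian comparison** (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). If $\mathbb E\exp\langle a,G\rangle\le\exp(K^2|a|^2)$ for all $a$, and $B\subset\mathbb R^N$ is bounded, then
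$$\sup_{a\in B}|\langle a,G\rangle|\le CK\Big(\mathbb E\sup_{a\in B}|\langle a,\zeta\rangle|+\sqrt\tau\sup_{a\in B}|a|\Big).$$

**Proof of Theorem 2.** Write $\boldsymbol\phi=(\phi(Z_i))_{i\le N}$ and $\mathfrak G=\mathfrak G_N(\Phi)$. On $\mathcal E$,
$$N_0(\widehat P\phi-P\phi)=\sum_i\big(s_i\beta_i\phi(Z_i)-\mathbb E[s_i\beta_i\phi(Z_i)]\big)+\langle\boldsymbol\phi,G\rangle-\langle\boldsymbol\phi,D\rangle .\tag{8}$$
Let $\Gamma=\mathbb E_\zeta\sup_\Phi|\langle\boldsymbol\phi,\zeta\rangle|$ and $R=\sup_\Phi|\boldsymbol\phi|$.

*Complexity of the pooled sample.* Contraction with $\pi_i\ge\frac12$, followed by Jensen's inequality, gives
$$\mathbb E\Gamma\le2\,\mathbb E\sup_\Phi\Big|\sum_i\zeta_i\pi_i\phi(Z_i)\Big|\le2\,\mathbb E\sup_\Phi\Big|\sum_i\zeta_is_i\phi(Z_i)\Big|\le2N\mathfrak G .$$
The last step holds because, given the coins, the sum involves at most $N$ independent draws from $Q$.

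Define $\Gamma_i$ like $\Gamma$, with the $i$th summand omitted. Jensen's inequality and $|\phi|\le1$ give $0\le\Gamma-\Gamma_i\le1$. The triangle inequality gives $(N-1)\Gamma\le\sum_i\Gamma_i$. We apply (II) to $\Gamma$, and (I) with symmetrization and contraction to the class $\{\phi^2\}$. With probability at least $1-2\delta$,
$$\Gamma\le C(N\mathfrak G+\tau),\qquad R^2\le C(N\sigma^2+N\mathfrak G+\tau).\tag{9}$$

*First term of Eq. (8).* By (I), symmetrization, and contraction with $0\le s_i\beta_i\le W$, it is at most $CW(N\mathfrak G+\sigma\sqrt{N\tau}+\tau)$ in absolute value, uniformly over $\Phi$, with probability at least $1-\delta$.

*Second term.* Apply (III) conditionally on $\mathbf Z$. With probability at least $1-\delta$, this term is uniformly at most $CW(\Gamma+R\sqrt\tau)$ in absolute value.

*Third term.* Its absolute value is at most $R|D|$. Let $f$ attain $\mathcal A=\mathcal A(1/(\gamma N))$, so that $\|f\|^2\le\gamma N\mathcal A$. The i.i.d. variables $q_i^2=s_i(\beta-f)^2(X_i)$ have mean at most $\mathcal A$ and are bounded by $M=2W^2+2\gamma N\mathcal A$.

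Since $e^a\le1+2a$ on $[0,1]$, Chernoff's bound gives $|q|^2\le2N\mathcal A+M\tau$ with probability at least $1-\delta$. As $\gamma\tau\le1$, claim 3 of Theorem 1 then yields $|D|^2\le CN\Delta^2$.

*Conclusion.* These events and $\mathcal E$ hold together with probability at least $1-6\delta$. Using $W\sqrt{\tau/N}\le\Delta$ and $W\ge1$, we get
$$\sup_\Phi|\widehat P\phi-P\phi|\le C\Big(W\mathfrak G+\sigma\Delta+\Delta^2+\frac R{\sqrt N}\Delta\Big).$$
By Eq. (9), $R/\sqrt N\le C(\sigma+\sqrt{\mathfrak G}+\Delta)$. Finally, $\sqrt{\mathfrak G}\,\Delta\le\mathfrak G+\Delta^2$. ∎

**Proof of Corollary 1.** For (a), the excess risk is at most $2\sup_h|\widehat P\ell_h-P\ell_h|$. Apply Theorem 2 with $\sigma=1$, noting that the claim is trivial if $\Delta>1$.

For (b), let $r=K\kappa(Wr_N+\Delta)$ with an absolute constant $K\ge1$. Let $\Phi=\{\ell_h-\ell_{h^\ast}:h-h^\ast\in\mathcal F_r\}$. Its elements have $L^2(Q)$ norm at most $r$. By contraction and the convexity of $\mathcal F$,
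$$\mathfrak G_N(\Phi)\le C\,\mathfrak G_N(\mathcal F_r)\le C\,\frac r{r_N}\,\mathfrak G_N(\mathcal F_{r_N})\le Crr_N .$$
For $K$ large enough, Theorem 2 gives
$$\sup_\Phi|\widehat P\phi-P\phi|\le Cr(Wr_N+\Delta)\le\frac{r^2}{2\kappa}.$$

Suppose $\|\widehat h-h^\ast\|_2>r$. Take $h$ on the segment from $h^\ast$ to $\widehat h$ with $\|h-h^\ast\|_2=r$. The weights are nonnegative, so convexity gives $\widehat P(\ell_h-\ell_{h^\ast})\le0$. But $P(\ell_h-\ell_{h^\ast})\ge r^2/\kappa$, a contradiction. Hence $\ell_{\widehat h}-\ell_{h^\ast}\in\Phi$, and the excess risk is at most $r^2/(2\kappa)$. ∎

## C Proof of Proposition 1

(a) The coefficients of $\Lambda$ are positive and sum to one. The function $f(x)^j=\langle f^{\otimes j},k(x,\cdot)^{\otimes j}\rangle$ has norm at most $\|f\|^j$ for the kernel $k^j$. Its norm for $\Lambda\circ k$ is therefore at most $(j+2)\|f\|^j$. Now sum over $j$.

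(b) The set $\{k(x,\cdot):x\in\mathcal X\}$ is compact in $\mathcal H$. For each $l\ge1$, partition $\mathcal X$ into finitely many measurable cells $A$ with centres $x_A$, such that
$$\psi_l(x)=2^l\big(k(x,\cdot)-k(x_A,\cdot)\big),\qquad x\in A,$$
has norm at most one. Let $k^{(l)}(x,x')=\Lambda(\langle\psi_l(x),\psi_l(x')\rangle)$ if $x$ and $x'$ share a cell, and zero otherwise. Put $k^\star=\sum_{l\ge1}2^{-l}k^{(l)}$.

By compactness, the Taylor series of $g$ at the points of $f(\mathcal X)$ represent $g$ within a common radius $r_0>0$. Choose $l$ with $2^{-l}\|f\|<r_0$. On the cell $A$,
$$g(f(x))=g\big(f(x_A)+\langle2^{-l}f,\psi_l(x)\rangle\big),$$
which has finite norm by (a). Summing over the finitely many cells shows that $g(f)$ lies in the RKHS of $k^{(l)}$, and hence in that of $k^\star$. ∎

## D Proof of Theorem 3

**Upper bound.** By Eq. (5), Eq. (8) holds everywhere if $G$ is replaced by $(s_ip_i)_i$. Its first term has second moment at most $NW^2$. By Step 2 of Appendix A, its third term has second moment at most
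$$N\,\mathbb E|D|^2\le2N^2\mathcal A(2/N)\le4N^2\mathcal A(1/N).$$

For the second term, condition on $\mathbf Z$. The $\xi_i$ are centred and orthogonal. Eq. (7) with $\gamma=\frac12$ gives $\mathbb Ep_j=0$ and $\mathbb Ep_j^2\le\max_{i<j}\mathbb E\xi_i^2$. Also,
$$\mathbb E\xi_i^2\le\tfrac14\,\mathbb E(W+\beta_i+p_i)^2\le W^2+\tfrac14\,\mathbb Ep_i^2 .$$
By induction from $p_1=0$, both $\mathbb Ep_i^2$ and $\mathbb E\xi_i^2$ are at most $\frac43W^2$. In the identity
$$\sum_i\phi(Z_i)s_ip_i=\langle T^\top\boldsymbol\phi,\xi\rangle+\sum_i\phi(Z_i)(s_i-\pi_i)p_i,$$
the two martingales therefore have second moments at most $\frac83NW^2$ and $\frac13NW^2$. Dividing by $N_0^2$ proves (a).

**Lower bound.** Let $J=\lceil\log N\rceil$, $\eta=1/(40J^2)$ and $\vartheta=N^{-b}/2$.

*The problems.* Take $N$ disjoint cells of two points each, and give every cell $Q$-mass $1/N$. A cell has parameters $q\in[\eta,\frac12]$ and $U,V\in\{-1,1\}$. Its two points have conditional $Q$-probabilities $q$ and $1-q$. Let $\psi$ equal $\eta/q$ at the first point and $-\eta/(1-q)$ at the second, and let $\psi=0$ outside the cells. Set
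$$\beta=1+\vartheta U\psi,\qquad\mathbb E[y\mid x]=V\psi .$$
We have $|\psi|\le1$, and $\psi$ has $Q$-mean zero in each cell. Thus $\frac12\le\beta\le\frac32$, every cell has $P$-mass $1/N$, and
$$P\phi=\frac{\vartheta\eta}N\sum_{\text{cells}}UV\,F(q),\qquad F(q)=\frac\eta{q(1-q)} .$$

Every $f\in\mathcal H$ equals $L^{1/2}f'$ in $L^2(Q)$ for some $f'$ with $\|f'\|_2\le\|f\|$. By Hölder's inequality, it therefore equals $L^bv$ with $\|v\|_2\le\|f\|_2^{1-2b}\|f\|^{2b}$. Here $\|1\|^2\le2$ and $\|U\psi\|^2\le4N$. Hence $\beta=L^bv$ with $\|v\|_2\le2^b+\vartheta(4N)^b\le3$.

*Polynomial approximation.* Let $E_J$ be the uniform distance on $[\eta,\frac12]$ from $F$ to the polynomials of degree at most $J$. We claim $E_J\ge0.1$.

Otherwise some such polynomial $p$ is within $0.1$ of $F$, so $|p|\le1.13$. Markov's inequality for polynomials gives $|p'|\le5J^2$, and thus $p(\eta)-p(2\eta)\le\frac18$. But $F(\eta)-F(2\eta)\ge0.47$, so $p(\eta)-p(2\eta)\ge0.27$, a contradiction.

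By the Hahn–Banach and Riesz theorems, there are probability measures $\nu_{1},\nu_{-1}$ on $[\eta,\frac12]$ with equal moments up to order $J$ and
$$\int F\,\mathrm d\nu_1-\int F\,\mathrm d\nu_{-1}=2E_J .$$

*The priors.* For $\iota\in\{-1,1\}$, draw independently in each cell uniform signs $U,V$, and then $q\sim\nu_{\iota UV}$. The bounded variable $UVF(q)$ has mean $\iota E_J$. By Chebyshev's inequality, $\iota\,P\phi\ge\vartheta\eta/20$ with probability tending to one.

*Indistinguishability.* The cells of the $2N$ observations are uniform and independent of the parameters. Some cell receives more than $J$ observations with probability at most $N2^{J+1}/(J+1)!$, which tends to zero.

Given its cell, a target observation has likelihood $q+\vartheta U\eta$ or $1-q-\vartheta U\eta$. A source observation with label $y$ has likelihood $(q+yV\eta)/2$ or $(1-q-yV\eta)/2$. All four are affine in $q$. For fixed $U,V$, a cell with at most $J$ observations thus has a likelihood that is a polynomial of degree at most $J$ in $q$. Its integral is the same under both priors.

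The two laws of the data therefore have total variation distance $o(1)$. Under one of the priors, $\iota\widehat\theta\le0$ with probability at least $\frac12-o(1)$. Under that prior, $|\widehat\theta-P\phi|\ge\vartheta\eta/20$ with probability at least $\frac12-o(1)$. This proves (b). ∎

## E Proof of Theorem 4

**The problem.** Let $\mathcal X=A\cup\{o,c\}$, where $A$ has $n^3$ points, and let $\omega=n^{-1/(1+b)}$. On $A\cup\{o\}$, set
$$k(x,x')=\tfrac12\big(1+\mathbf 1\{x=x'\in A\}\big).$$
Set $k(c,c)=\omega$ and $k(c,x)=0$ for $x\ne c$. Let $Q$ give mass $\frac13$ to each of $A$, $o$ and $c$, uniformly within $A$. Put $\beta(c)=\omega^b$, and $\beta=(3-\omega^b)/2$ elsewhere. Take $\phi=\mathbf 1_{A\cup\{c\}}$.

Since $L\mathbf 1_c=\frac\omega3\mathbf 1_c$ and $L\mathbf 1_o=\frac16\mathbf 1_{A\cup\{o\}}$, we have $\beta=L^bv$ with
$$v=3^b\mathbf 1_c+3(3-\omega^b)L^{1-b}\mathbf 1_o,\qquad\|v\|_2^2\le30 .$$

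Let $\hat p_A,\hat p_o,\hat p_c$ and $\hat q_A,\hat q_o,\hat q_c$ be the empirical frequencies in the target and source samples. With probability tending to one, all six are within $\eta=n^{-1/2}\log n$ of their means, and no point of $A$ occurs twice among the $2n$ inputs. We work on this event.

**The weights.** Identify functions with their values at the source inputs, and use the inner product $\langle u,u'\rangle_n=\frac1n\sum_iu_iu_i'$. The matrix $M=(k(x_i',x_j')/n)_{ij}$ satisfies
$$M\mathbf 1_c=\mu_c\mathbf 1_c,\qquad M\mathbf 1_o=\tfrac{\hat q_o}2(\mathbf 1_A+\mathbf 1_o),\qquad M\mathbf 1_A=\tfrac{\hat q_A}2(\mathbf 1_A+\mathbf 1_o)+\tfrac1{2n}\mathbf 1_A,$$
where $\mu_c=\omega\hat q_c$. At the source inputs, the function $\frac1m\sum_jk(x_j,\cdot)$ equals $Mu$, with
$$u=\frac{\hat p_c}{\hat q_c}\mathbf 1_c+\frac{\hat p_A+\hat p_o}{\hat q_o}\mathbf 1_o .$$
The optimality condition for Eq. (2) gives $(M+\lambda)f^{\lambda,t+1}=Mu+\lambda f^{\lambda,t}$. Therefore
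$$f^{\lambda,t}=(I-\psi(M))u,\qquad\psi(\mu)=(1+\mu/\lambda)^{-t}.$$

The point $c$ contributes $\hat p_c(1-\psi(\mu_c))$ to the weighted mean.

On the span of $\mathbf 1_A$ and $\mathbf 1_o$, the matrix $M$ has trace $(\hat q_A+\hat q_o+1/n)/2$ and determinant $\hat q_o/(4n)$. Its eigenvalues there are
$$\mu_+=\tfrac13+O(\eta),\qquad\mu_-=\frac{1+O(\eta)}{4n}.$$
On this span, $\psi(M)$ is an affine function of $M$ with slope $(\psi(\mu_+)-\psi(\mu_-))/(\mu_+-\mu_-)$. We have $\langle\mathbf 1_A,\mathbf 1_o\rangle_n=0$ and $\langle\mathbf 1_A,M\mathbf 1_o\rangle_n=\hat q_A\hat q_o/2$. So the set $A$ contributes
$$\frac{(\hat p_A+\hat p_o)\,\hat q_A}{2(\mu_+-\mu_-)}\big(\psi(\mu_-)-\psi(\mu_+)\big)\le P(A)\,\psi(\mu_-)+O(\eta).$$

**The error.** Uniformly in $\lambda$ and $t$, we conclude that
$$P\phi-\langle f^{\lambda,t},\phi\rangle_n\ge P(A)\big(1-\psi(\mu_-)\big)+P(c)\,\psi(\mu_c)-O(\eta).$$
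The function $\psi$ is convex with $\psi(0)=1$, and $\mu_-\le\mu_c$ for large $n$. Hence
$$1-\psi(\mu_-)\ge\frac{\mu_-}{\mu_c}\big(1-\psi(\mu_c)\big).$$
Since $\psi(\mu_c)\in[0,1]$, the error is at least $\min\{P(A)\mu_-/\mu_c,\ P(c)\}-O(\eta)$. Here
$$P(A)\frac{\mu_-}{\mu_c}=\Big(\frac38+o(1)\Big)n^{-b/(1+b)},\qquad P(c)=\frac13\,n^{-b/(1+b)}.$$
Finally, $\eta=o(n^{-b/(1+b)})$ because $b<1$. ∎
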